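# A dynamic cavity closure breaks the H-theorem bound in the ±J Viana–Bray spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closure of the Master Equation due to Aurell, Machado Pérez and Mulet on the ±J Viana–Bray model, started fully magnetized, with the thermodynamic limit taken first. For Glauber dynamics, the time integral of the mean squared velocity of the local magnetizations is bounded. We prove that for the closure it grows at least as $t/(\log t)^A$ throughout the zero-field spin-glass phase, and linearly below the de Almeida–Thouless line in a nonzero field. The integrated squared error of the closure obeys the same lower bounds. Behind this lies a general obstruction: below that line, no rule that reads only the subtree behind an edge can solve Belief Propagation to arbitrary accuracy.

## 1. Introduction

Relaxation in magnets, glasses and stochastic search algorithms is commonly described by a Master Equation. For $N$ Ising spins it reads

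$$\frac{dP(\sigma)}{dt}=\sum_{i}\big[r_i(\sigma^i)P(\sigma^i)-r_i(\sigma)P(\sigma)\big],\tag{1}$$

where $\sigma^i$ is $\sigma$ with spin $i$ flipped. On sparse graphs, cavity closures replace (1) by a few equations per edge [1–4]. Their accuracy has mostly been assessed by simulation, as has that of recent finite-memory closures [5].

The closure of [1] has a distinctive ingredient. The spin receiving a message is kept as a fluctuating leaf, with its other neighbours removed. The authors report an improvement for ferromagnets and mixed results for the Viana–Bray spin glass [6]. They also remark that non-equilibrium dynamics in general has no free energy function.

Glauber dynamics does have one, and it limits how much the local magnetizations can ever move. The goal of this work is to decide whether the closure inherits that limit. We prove that in the ±J spin-glass phase it does not, although its steady states are exactly the Belief Propagation (BP) fixed points.

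Section 2 defines the closure and the quantities of interest. Section 3 states the results and deduces the main theorem from its ingredients. Section 4 gives two illustrations, and Section 5 lists the limitations. The remaining derivations are in the appendices.

## 2. The closure

### 2.1 Definitions and main problem

The graph is Erdős–Rényi with mean degree $c$. In units of temperature, the field is $B$ and the couplings are $\varepsilon_{ij}K$, with $K>0$ and independent uniform signs $\varepsilon_{ij}$. Put

$$\theta=\tanh K,\qquad g(x)=\frac{e^x}{2\cosh x},\qquad f(h)=\operatorname{artanh}(\theta\tanh h).$$

The Glauber rates are $r_i=g\big(-\sigma_i[B+K\sum_k\varepsilon_{ik}\sigma_k]\big)$. All spins start at $+1$. The letter $C$ denotes constants depending only on $c,K,B$.

The message $p=p_{i\to j}$ is a law for $(\sigma,s)=(\sigma_i,\sigma_j)$. Write $\varepsilon=\varepsilon_{ij}$. The leaf $s$ is refreshed at rate one from $\lambda(s|\sigma)=g(s[B+\varepsilon K\sigma])$, which is at least $\lambda_0=g(-|B|-K)$. The closure is

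$$\dot p(\sigma,s)=w(-\sigma,s)p(-\sigma,s)-w(\sigma,s)p(\sigma,s)+\lambda(s|\sigma)\sum_{s'}p(\sigma,s')-p(\sigma,s),\tag{2}$$

$$w(\sigma,s)=\sum_{\sigma_{\partial i\setminus j}}r_i(\sigma,s,\sigma_{\partial i\setminus j})\prod_{k\in\partial i\setminus j}p_{k\to i}(\sigma_k|\sigma).\tag{3}$$

The signs are those of the derivation in the appendix of [1]. The predicted magnetization $m_i(t)$ is the mean of a two-state chain whose rates are given by (3), with all neighbours of $i$ averaged.

We parametrize a message by a field $h$ and an excess coupling $\delta$:

$$p(\sigma|s)=g\big(\sigma[h+\varepsilon(K+\delta)s]\big).$$

The BP equations are

$$h_{i\to j}=B+\sum_{k\in\partial i\setminus j}\varepsilon_{ik}f(h_{k\to i}).\tag{4}$$

Let $m_i^{\rm ex}$ be the magnetization given by (1). We study

$$\mathcal V(t)=\liminf_{N\to\infty}\frac1N\sum_i\mathbb E\int_0^t\dot m_i^2,\qquad \mathcal E(t)=\liminf_{N\to\infty}\frac1N\sum_i\mathbb E\int_0^t(m_i-m_i^{\rm ex})^2 .$$

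The second quantity integrates the square of the local error plotted in [1].

### 2.2 What the exact dynamics obeys

Let $\mathcal H(t)$ be the relative entropy of the solution of (1) with respect to the Gibbs law. The classical H-theorem reads

$$-\dot{\mathcal H}=\sum_i\sum_{\sigma:\sigma_i=+}(x-y)\log\frac xy,\qquad x=r_i(\sigma^i)P(\sigma^i),\quad y=r_i(\sigma)P(\sigma).$$

For each $i$ we have $\sum(x-y)=\dot m_i^{\rm ex}/2$ and $\sum(x+y)\le1$. Since $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, Cauchy–Schwarz gives $-\dot{\mathcal H}\ge\frac12\sum_i(\dot m_i^{\rm ex})^2$. Also $\mathbb E\mathcal H(0)\le N(\log2+cK+2|B|)$. Hence, for every $N$,

$$\frac1N\sum_i\mathbb E\int_0^\infty(\dot m_i^{\rm ex})^2\,dt\le2(\log2+cK+2|B|).\tag{5}$$

### 2.3 The limiting tree

A *planted tree* $\tau$ consists of a root $o$, a uniform sign $\varepsilon_o$ for the edge above it, and a Poisson($c$) number of independent planted trees attached below. Write $\tau_v$ for the planted tree at $v$. Let $\mathcal T_n$ record the shape down to depth $n$ and the signs at depths less than $n$. Given $\mathcal T_n$, the trees $\tau_v$ with $|v|=n$ are independent copies of $\tau$.

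Appendix A shows that the closure is well posed on $\tau$ and describes the limit $N\to\infty$. The message $p_v$ from $v$ to its parent is a function of $\tau_v$ alone. The predicted Edwards–Anderson parameter is $q(t)=\mathbb E\,m_o(t)^2$.

A *replica symmetric (RS) law* is a law $\mu$ on $[-K,K]$ preserved by the recursion

$$u_o=\varepsilon_of\Big(B+\sum_ku_k\Big),\tag{6}$$

where the children carry independent values of law $\mu$. Such a law is symmetric. Iterating gives $u_o=\Phi_n((u_v)_{|v|=n})$, with $\Phi_n$ determined by $\mathcal T_n$. Set

$$\chi_n(\mu)=\mathbb E\sum_{|v|=n}(\partial_v\Phi_n)^2 .$$

Exponential growth of $\chi_n$ is the usual de Almeida–Thouless (AT) instability on sparse graphs [7]. For $B\neq0$, we say that the model is *below the AT line* if $\limsup\chi_n(\mu)^{1/n}>1$ for every RS law. At $B=0$ the spin-glass phase is $c\theta^2>1$.

## 3. Long-time behaviour

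### 3.1 Steady states and motion

The steady states of the earlier closure [2] were related to BP in [3], using an equilibrium assumption. For (2) no such assumption is needed.

**Theorem 1.** *On any finite graph with couplings $\pm K$, the positive steady states of (2) are exactly the laws $p_{i\to j}\propto\exp(h_{i\to j}\sigma+\varepsilon_{ij}K\sigma s+Bs)$ with $h$ solving (4).*

The main result should be compared with (5).

**Theorem 2.** *For the ±J Viana–Bray model started from all spins $+1$, the following bounds hold for all large $t$, with a constant $A$ depending on $c,K,B$.*

*(a) If $B=0$ and $c\theta^2>1$, then $\min(\mathcal V(t),\mathcal E(t))\ge t/(\log t)^A$.*

*(b) If $B\ne0$ and the model is below the AT line, then $\min(\mathcal V(t),\mathcal E(t))\ge t/A$. This includes all sufficiently small $B\neq 0$ whenever $c\theta^2>1$.*

*(c) If $B=0$ and $\liminf_{t\to\infty}q(t)>0$, the linear bound of (b) holds.*

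*In cases (b) and (c), $m_o(t)$ does not converge in probability as $t\to\infty$.*

### 3.2 One-way rules

A *one-way rule* is any measurable function $U(\tau)\in[-K,K]$. Its residual is

$$\operatorname{res}(U)=\mathbb E\Big|U(\tau)-\varepsilon_of\Big(B+\sum_kU(\tau_k)\Big)\Big| .$$

This covers the BP message read off from any non-backtracking local iteration, whatever its damping, memory or running time.

An RS law defines a stationary solution $(u_v)$ of (6) on the whole tree. The law is called *endogenous* if $u_o$ is a function of $\tau$ [8].

**Theorem 3.** *For an RS law $\mu\neq\delta_0$, the following are equivalent:*

1. *there are one-way rules with residuals tending to $0$ and laws tending to $\mu$;*
2. *$\chi_n(\mu)\le e^{8K}$ for all $n$;*
3. *$\limsup\chi_n(\mu)^{1/n}\le1$;*
4. *$\mu$ is endogenous.*

**Corollary.**

*(i) If $B=0$, then $\mathbb EU^2\to0$ as $\operatorname{res}(U)\to0$. If moreover $c\theta^2>1$, then $\mathbb EU^2\le C\operatorname{res}(U)$ when the residual is small enough.*

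*(ii) For $B\ne0$ below the AT line, $\inf_U\operatorname{res}(U)>0$.*

*(iii) If $c\theta^2>1$, all sufficiently small $B\ne0$ are below the AT line.*

Kabashima [9] identified the AT condition with the instability of the BP iteration. Bolthausen [10] analysed a specific TAP iteration rigorously for the Sherrington–Kirkpatrick model. Endogeny was characterized by bivariate uniqueness in [8, 11], and by a linear stability criterion for finite state spaces by Warren [12].

Our step from 3 to 4 adapts Warren's variance method. The step from 1 to 2 is what excludes approximate solutions produced by arbitrary rules. It borrows the interpolation idea of overlap-gap arguments [13].

### 3.3 Proof of Theorem 2

For a time interval $W$, let $\bar m_o$ be the average of $m_o$ over $W$, and put

$$M(W)=\mathbb E\int_W(m_o-\bar m_o)^2.$$

We need two propositions. The first, proved in Appendix B, says that slow motion forces BP.

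**Proposition 1.** *There is $\alpha>0$ such that the following holds for all small $\eta$. Let $W\subset[1,\infty)$ have length at least $\log^2(1/\eta)$, and suppose $M(W)\le\eta$. With probability at least $1-\eta^\alpha$, throughout the second half of $W$,*

$$|\delta_o|\le\eta^\alpha,\qquad\Big|h_o-B-\sum_k\varepsilon_kf(h_k)\Big|\le\eta^\alpha,$$

*and $h_o$ varies by at most $\eta^\alpha$.*

The second, proved in Appendix D, keeps the closure away from the paramagnet. Linear instability alone would not do this, since the trajectory might lie on a stable manifold.

**Proposition 2.** *Let $B=0$ and $c\theta^2>1$. For all large $t$, with $n=\lceil\log^2t\rceil$,*

$$\mathbb P\Big(\sup_{[t-n^3,\,t]}(|h_o|+|\delta_o|)>n^{-2}\Big)>n^{-2}.$$

If Proposition 1 applies to a window ending at $t$, the one-way rule $U=\varepsilon_of(h_o(t))$ has residual at most $C\eta^\alpha$. We use this to bound $M$ from below in each case.

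*Case (a).* Take $W=[t-\log^7t,\,t]$ and $\eta=(\log t)^{-20/\alpha}$, and suppose $M(W)\le\eta$. Corollary (i) gives $\mathbb EU^2\le C\eta^\alpha$. By Markov's inequality and Proposition 1, outside probability $C\eta^{\alpha/2}$ we have

$$|h_o|+|\delta_o|\le C\eta^{\alpha/4}=C(\log t)^{-5}$$

on the second half of $W$. This contradicts Proposition 2. Hence $M(W)>(\log t)^{-20/\alpha}$ for all large $t$.

*Case (b).* By Corollary (ii) there is a fixed $\eta>0$ such that $M(W)>\eta$ for every $W\subset[1,\infty)$ of length $\log^2(1/\eta)$. The claim about small fields is Corollary (iii).

*Case (c).* The conclusion of case (b) holds for all late windows. Otherwise we could take $\eta\to0$ along windows with $M(W)\le\eta$ and right endpoints $t\to\infty$.

By Corollary (i) and Proposition 1, the messages entering $o$ would then satisfy $|h|+|\delta|\to0$ in probability, uniformly on the second half of $W$. The two flip rates of $o$ would approach a common value $w_*>0$, depending only on its degree. Thus $\dot m_o=-2w_*m_o+o(1)$ on intervals of diverging length. This gives $q(t)\to0$, a contradiction.

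*Conclusion.* For disjoint windows $W_1,W_2,\ldots\subset[0,t]$ of length at most $L$,

$$\sum_jM(W_j)\le L^2\mathcal V(t),\qquad\sum_jM(W_j)\le2\mathcal E(t)+CL^2 .$$

The first bound is the Poincaré inequality on each window. For the second, write $m=(m-m^{\rm ex})+m^{\rm ex}$ and apply that inequality and (5) to $m^{\rm ex}$. Filling $[t/2,t]$ with windows proves the three bounds.

In cases (b) and (c), convergence of $m_o(t)$ would force $M(W)\to0$ on late windows of fixed length, which we have excluded. ∎

## 4. Illustrations

For $c=3$ and couplings $\pm1$, Theorem 2(a) applies at all temperatures below $1/\operatorname{artanh}(3^{-1/2})\approx1.52$. This includes the value $0.25$ used in [1]. By part (c), if the limiting curve $q(t)$ has a positive plateau, the individual magnetizations keep moving at a nonvanishing average rate underneath it.

The failure is not shared by all closures. Replace the leaf rate in (2) by the full rate $w_{j\to i}$, and identify the two messages on each edge. This is the pair approximation, called CDA-1 in [4]. Its Lyapunov function is the Bethe free energy, a fact familiar from the path probability method [14]; see [15] for diffusions. Explicitly,

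$$F=\sum_{(ij)}\sum P_{ij}\big[\log P_{ij}-K\varepsilon_{ij}\sigma_i\sigma_j\big]-\sum_i\sum P_i\big[(|\partial i|-1)\log P_i+B\sigma_i\big].$$

Along a positive solution, the terms of $-\dot F$ caused by flips of spin $i$ sum to $\sum(x-y)\log(x/y)$. Here the fluxes $x,y$ are computed from the star law $P_i(\sigma_i)\prod_kP_{ik}(\sigma_k|\sigma_i)$. The range of $F$ is at most $C$ times the number of vertices and edges. The argument of Section 2.2 therefore bounds $\mathcal V$ for the pair approximation at every temperature.

## 5. Conclusions

The closure of [1] has the right steady states, but in the ±J spin-glass phase it exceeds the H-theorem bound by a factor growing almost linearly in time. Theorem 3 shows the limit of one natural remedy. A longer memory cannot make one-way messages settle on BP below the AT line, whereas two-way feedback restores the bound.

There are three limitations. The limit $N\to\infty$ is taken before $t\to\infty$, so nothing is claimed about the eventual fate of a fixed finite graph. Lemma 1 below uses couplings of equal magnitude. Finally, at zero field we have not excluded that the magnetizations tend to zero while oscillating with a very slowly decaying amplitude. This is why (a) loses a logarithmic factor and (c) has a hypothesis.

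## Appendix A. Derivation of the thermodynamic limit

Drive (2) by two rate functions $w,w'$ with values in $[0,1]$, from the same initial state. For either choice, start the chain in a state with leaf value $s_0$. The probability that the leaf equals $s$ a time $u$ later lies in

$$e^{-u}\mathbf 1_{s=s_0}+(1-e^{-u})[\lambda_0,1].$$

These probabilities thus change by a factor of at most $\lambda_0^{-1}$ if we flip the initial $\sigma$ or change the rates. Duhamel's formula gives

$$|p-p'|(\sigma,s;t)\le\lambda_0^{-1}\Big(\sum_{\sigma'}p(\sigma',s;t)\Big)\int_0^t\|w-w'\|_\infty .$$

Hence the conditional probabilities $p(+|s)$ and $p'(+|s)$ differ by at most $\lambda_0^{-1}\int_0^t\|w-w'\|_\infty$. By (3), $\|w-w'\|_\infty$ is at most the sum of the corresponding differences for the incoming messages.

Picard iteration on the conditional probabilities therefore has error at most $Z_n(t/\lambda_0)^n/n!$ after $n$ steps. Here $Z_n$ counts the non-backtracking paths of length $n$ behind the edge. On the tree $\mathbb EZ_n=c^n$. This proves existence and uniqueness on finite graphs and almost surely on $\tau$, despite the degenerate initial state.

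Both the $n$th iterate and $Z_n$ depend on a ball of bounded radius. Local convergence of the Erdős–Rényi graph then shows that $m_i(\cdot)$, at a uniform vertex, converges in law to $m_o(\cdot)$ on bounded time intervals.

## Appendix B. Derivation of Theorem 1 and Proposition 1

Consider a message with $d$ incoming messages $(h_k,\delta_k)$. Define $\delta^*$ by

$$4\varepsilon(K+\delta^*)=\log\frac{w(-,+)\,w(+,-)}{w(+,+)\,w(-,-)}.$$

**Lemma 1.** *We have $|\delta^*|\le\min(K,\max_k|\delta_k|)$. If all $\delta_k$ vanish, then*

$$\frac{w(-,s)}{w(+,s)}=\exp2\Big(B+\varepsilon Ks+\sum_k\varepsilon_kf(h_k)\Big).\tag{7}$$

*Proof.* Absorb the signs into $s$, $\sigma_k$ and $h_k$. With $S=\sum_k\sigma_k$, define

$$G_s(x)=\log\sum_{\sigma_1,\dots,\sigma_d}\frac{e^{\sum_kx_k\sigma_k}}{2\cosh(B+K(S+s))}.$$

Then

$$w(\sigma,s)=\frac{e^{-\sigma(B+Ks)+G_s(h+\sigma\delta)}}{\prod_k2\cosh(h_k+(K+\delta_k)\sigma)}.$$

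This gives (7). It also gives $4\delta^*=D(h+\delta)-D(h-\delta)$, where $D=G_--G_+$. Since $|D|\le2K$, we get $|\delta^*|\le K$.

It remains to show $\|\nabla D\|_1\le2$. We have $\partial_kD=E_-\sigma_k-E_+\sigma_k$, where $E_s$ is the average associated with $G_s$. The weights $a(S)=\sum_{\sigma:\sum\sigma_k=S}e^{x\cdot\sigma}$ are log-concave by Newton's inequalities. So are the weights with one spin omitted.

It follows that $E_s[\sigma_k|S]$, which does not depend on $s$, is nondecreasing in $S$. The likelihood ratio of $E_-$ to $E_+$ increases with $S$. Thus $\partial_kD\ge0$.

Next, $Y=S+s$ has weights $a(Y-s)/\cosh(B+KY)$, and $a(Y-1)/a(Y+1)$ is nondecreasing. Therefore $E_+S+1\ge E_-S-1$, that is, $\sum_k\partial_kD\le2$. ∎

The leaf turns this inequality into a strict contraction. Write $O_d(x)$ for a quantity bounded by $C^{d+1}x$.

**Lemma 2.** *There is $\gamma=\gamma(K,B)<1$ with the following property. Suppose that on $[t_0,t_1]\subset[1,\infty)$ we have $|\delta^*|\le\Delta\le K$. Suppose also that both one-spin marginals of $p$ vary by at most $\eta$ and have derivatives at most $\eta$. Then on this interval*

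$$|\delta(t)|\le\gamma\Delta+O_d\big(\eta+e^{-(t-t_0)/2}\big).$$

*Proof.* Absorb $\varepsilon$ into $s$. All rates, and for $t\ge1$ all entries of $p$, are at least $C^{-d-1}$. We may assume $\eta$ is much smaller than this, since otherwise the claim is trivial.

Let $P$ be the $\sigma$-marginal at time $t_0$, and put

$$\rho=\min_\sigma P(\sigma),\qquad p^0(\sigma,s)=P(\sigma)\lambda(s|\sigma),\qquad I=\tfrac14\sum\sigma s\,(p-p^0),$$

$$j_s=w(-,s)p(-,s)-w(+,s)p(+,s).$$

Equation (2) and the hypotheses on the marginals give

$$p=p^0+I\sigma s+O(\eta),\qquad j_++j_-=O(\eta),\qquad\dot I=-I+j_++O(\eta).\tag{8}$$

Let $\hat\delta(I)$ be the excess coupling of $p^0+I\sigma s$. It vanishes at $0$ and has derivative at least $1$, and $\delta=\hat\delta(I)+O_d(\eta)$. For $I\ge0$, the number $e^{-4\hat\delta}$ is a product of four factors $1-I/x$, each with $x\ge\rho\lambda_0$. Hence

$$I\ge\tfrac14\rho\lambda_0\big(1-e^{-4\hat\delta}\big).$$

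By the definitions of $\delta$ and $\delta^*$,

$$\Big(1+\frac{j_+}{w(+,+)p(+,+)}\Big)\Big(1-\frac{j_-}{w(-,-)p(-,-)}\Big)=e^{4(\delta^*-\delta)}.$$

Since $w\le1$ and $\min(p(+,+),p(-,-))\le\rho+\eta$, this identity and (8) yield

$$j_+\le\rho\big(e^{4(\Delta-\hat\delta)_+}-1\big)+O_d(\eta).$$

Whenever $\hat\delta\ge\gamma\Delta$, we therefore have

$$I\ge\rho\lambda_0\gamma\Delta e^{-4K},\qquad j_+\le4\rho(1-\gamma)\Delta e^{4K}+O_d(\eta).$$

Choose $\gamma<1$ with $8(1-\gamma)e^{8K}\le\gamma\lambda_0$. Then $\dot I\le-I/2+O_d(\eta)$ whenever $I\ge I_*:=\hat\delta^{-1}(\gamma\Delta)$. Consequently

$$I(t)\le I_*+e^{-(t-t_0)/2}+O_d(\eta).$$

Since $\hat\delta'=O_d(1)$ between $0$ and $I(t)$, the upper bound follows. The lower bound is the same argument with diagonal and off-diagonal entries exchanged. ∎

*Proof of Theorem 1.* In a steady state take $\eta=0$ and let $t\to\infty$. The two lemmas give $\max|\delta|\le\gamma\max|\delta|$, so every $\delta$ vanishes. By (8), $p=p^0$ and $j_\pm=0$. Then (7) gives (4), and $p=p^0$ gives the stated form. Conversely, that form satisfies detailed balance for both parts of (2). ∎

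*Proof of Proposition 1.* Let $\bar\sigma_v$ and $\bar s_v$ be the two means of $p_v$. If $o$ has exactly one child $k$, then $m_o$ and $\bar s_k$ solve the same equation, so they coincide. This event has probability $ce^{-c}$. Hence, for every vertex $v$, the expected integral over $W$ of the squared deviation of $\bar s_v$ from its time average is at most $C\eta$.

Since $\bar s_v$ is 2-Lipschitz, it varies by more than $\eta^{1/6}$ with probability at most $C\eta^{1/2}$.

Put $\ell=\log(1/\eta)$, $d=\lfloor\ell/\sqrt{\log\ell}\rfloor$ and $n=\lfloor\alpha_1\ell\rfloor$. Here $\alpha_1\le1/4$ is chosen so that $(1+c)^n\le\eta^{-1/8}$. Then $C^{d}=\eta^{-o(1)}$, and a Poisson($c$) variable exceeds $d$ with probability at most $\eta$. Outside probability $\eta^{1/4}$, every vertex of depth at most $n$ has at most $d$ children and its $\bar s_v$ varies by at most $\eta^{1/6}$. We work on this event.

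For $t\ge1$ the denominators of all conditional probabilities are at least $\lambda_0/2$, so $\ddot p_v=O_d(1)$. On intervals of length at least one, Landau's inequality gives

$$\|\dot y\|_\infty\le C\big(\|y\|_\infty+\sqrt{\|y\|_\infty\|\ddot y\|_\infty}\big).$$

Thus $\dot{\bar s}_v=O_d(\eta^{1/12})$. By (2), $\dot{\bar s}_v+\bar s_v$ is an affine function of $\bar\sigma_v$ with fixed nonzero slope. So $\bar\sigma_v$ varies by $O_d(\eta^{1/12})$, and $\dot{\bar\sigma}_v=O_d(\eta^{1/24})$.

Apply Lemmas 1 and 2 from depth $n$ upwards, discarding an initial time $\ell$ at each level. On the second half of $W$, the root and its children satisfy

$$|\delta_v|\le K\gamma^{n}+\eta^{1/24-o(1)},$$

which is at most a fixed positive power of $\eta$.

By (8), $p_o-p^0$ is bounded by such a power too, and hence so is the variation of $h_o$. Landau's inequality bounds $\dot p_o$ in the same way, and then (2) bounds $j_\pm$. Setting the children's $\delta_k$ to zero changes $\log w$ by $O_d(\max_k|\delta_k|)$. Equation (7) now gives the approximate BP equation. ∎

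## Appendix C. Derivation of Theorem 3 and its corollary

As a function of one argument $y$, $e^{2\Phi_n}$ is a Möbius function of $e^{2y}$ with positive coefficients. Differentiating gives $\big|\partial_y\log|\partial_y\Phi_n|\big|\le2$. Therefore

$$\sup_{|y|\le K}|\partial_y\Phi_n|\le e^{4K}\inf_{|y|\le K}|\partial_y\Phi_n|.\tag{9}$$

The sign of this derivative is determined by $\mathcal T_n$. The implications $2\Rightarrow3$ and $4\Rightarrow1$ are immediate.

**Proof of $1\Rightarrow2$.** Mark each vertex independently with probability $\zeta$, and erase $\tau_v$ at every marked $v$. Let $\mathcal G$ be the information in the pruned tree, and put $V(\zeta)=\mathbb E\operatorname{Var}(U|\mathcal G)$.

Then $V(0)=0$ and $V(1)=\operatorname{Var}U$. The function $V$ is continuous. This follows by dominated convergence for rules of finite depth, and in general by approximation in $L^2$, which is uniform in $\zeta$. Since $\operatorname{Var}\mu>0$, we can choose $\zeta$ along the given sequence of rules so that

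$$V\to0,\qquad\operatorname{res}(U)/V\to0 .$$

Fix $n$, and evaluate $\Phi_n$ at the values $U_v=U(\tau_v)$. As $f$ is 1-Lipschitz,

$$\mathbb E(U-\Phi_n)^2\le2K(1+c+\dots+c^{n-1})\operatorname{res}(U)=o(V).$$

Let $\mathcal G'\supset\mathcal G$ reveal $\mathcal T_n$, the marks above depth $n$, and the pruned version of each $\tau_v$ with $|v|=n$. Then

$$\mathbb E\operatorname{Var}(\Phi_n|\mathcal G')\le V(1+o(1)).$$

Given $\mathcal G'$, the $U_v$ are independent. Let $D_v$ be the infimum in (9) for the argument $v$; it depends only on the other arguments. Bessel's inequality gives

$$\operatorname{Var}(\Phi_n|\mathcal G')\ge\sum_v\operatorname{Var}\big(\mathbb E[\Phi_n|U_v,\mathcal G']\,\big|\,\mathcal G'\big)\ge\sum_v\mathbb E[D_v|\mathcal G']^2\operatorname{Var}(U_v|\mathcal G').$$

Given $\mathcal T_n$, the last two factors are independent, and the second has mean $V$. Thus

$$\mathbb E\sum_v\mathbb E[D_v|\mathcal G']^2\le1+o(1).$$

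For fixed $\mathcal T_n$, $D_v$ is a Lipschitz function bounded by one. Its conditional variance therefore vanishes as $V\to0$. By dominated convergence, $\mathbb E\sum_vD_v^2\le1$ under $\mu$. With (9), this gives $\chi_n\le e^{8K}$.

**Proof of $3\Rightarrow4$.** Suppose $V=\mathbb E\operatorname{Var}(u_o|\tau)>0$. Given $\tau$, the values at depth $n$ are independent. Let $u_o^{(v)}$ be the root value after $u_v$ is replaced by a conditionally independent copy $u_v'$. Define

$$Q_n(\varphi)=\tfrac12\,\mathbb E\sum_{|v|=n}\big(\varphi(u_o)-\varphi(u_o^{(v)})\big)^2 .$$

The Efron–Stein inequality gives $Q_1(\varphi)\ge Q_0(\varphi)$. Equality requires that, for almost every $\tau$, $\varphi(u_o)$ be a sum of functions of the individual children's values.

This is impossible for continuous, strictly increasing $\varphi$. Indeed, put $\psi(x)=\varphi(f(B+x))$, and choose $(y,y')$ with $y\ne y'$ in the support of $(u_o,u_o')$. The number of children can be any integer. Additivity in the first two children and continuity therefore imply

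$$\psi(x+2y)-2\psi(x+y+y')+\psi(x+2y')=0$$

for every finite sum $x$ of points of $\operatorname{supp}\mu$. By symmetry of $\mu$, these sums include all integer multiples of $y'-y$. So $\psi$ is affine on a two-sided arithmetic progression. But $\psi$ is bounded and strictly increasing, a contradiction.

The functions on $[-K,K]$ with $\varphi(0)=0$ and slopes in $[e^{-4K},1]$ form a compact set, on which $Q_0$ and $Q_1$ are continuous. Hence $Q_1\ge(1+\kappa)Q_0$ on this set, for some $\kappa>0$.

By (9), $\Phi_n$ as a function of $u_v$ is an affine image of such a function. It is also independent of the process in the subtree at $v$. Summing over $v$ gives $Q_{n+1}(\mathrm{id})\ge(1+\kappa)Q_n(\mathrm{id})$. Finally, (9) yields

$$(1+\kappa)^nV\le Q_n(\mathrm{id})\le e^{8K}\chi_nV,$$

so statement 3 fails. ∎

**Proof of the corollary.** If residuals tend to zero, every limit of the laws of the rules is an RS law. For $B\ne0$ it cannot be $\delta_0$, so Theorem 3 gives (ii).

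At $B=0$ the map $\Phi_n$ is odd and $\mu$ is symmetric, so $\mathbb E[u_o|\mathcal T_n]=0$ for all $n$. The only endogenous law is therefore $\delta_0$. This proves the first claim of (i).

For the second claim, replace $U$ by $\varepsilon_of(\sum_kU(\tau_k))$. This makes its law symmetric, moves it by $r=\operatorname{res}(U)$ in $L^1$, and leaves a residual of at most $cr$. Put $v=\mathbb EU^2$ and $S=\sum_kU(\tau_k)$, and choose an even $p\ge4$ with $c\theta^p<1$.

The cumulants of $S$ are $c\,\mathbb EU^j$. Hence $\mathbb ES^2=cv$ and $\mathbb ES^p=c\,\mathbb EU^p+O(v^2)$. From $|f(S)|\le\theta|S|$ we obtain $\mathbb EU^p\le C(v^2+r)$.

Choose $\theta_1<\theta$ with $c\theta_1^2>1$. Since $f(S)^2\ge\theta_1^2S^2-CS^p$,

$$v\ge c\theta_1^2v-C(v^2+r).$$

We already know that $v$ is small, so $v\le Cr$.

If (iii) failed, there would be fields $B\to0$ and RS laws with $\chi_n\le e^{8K}$ for all $n$. A limit law would be an RS law at $B=0$ with the same bound. It cannot be $\delta_0$, for which $\chi_n=(c\theta^2)^n$. Any other law would be endogenous by Theorem 3, which we have just excluded. ∎

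## Appendix D. Derivation of Proposition 2

The idea is that rare vertices of high degree stay frozen until time $t$. If all other messages were nearly paramagnetic, these vertices would give the root more variance than it can have.

Suppose the proposition fails at a large $t$, and put $\eta=n^{-2}$. Choose $d_0$ such that $c_0=\mathbb E[D\mathbf 1_{D\le d_0}]$ satisfies $c_0\theta^2>1$, where $D$ is Poisson($c$).

**Frozen sources.** Let $\tau^\pm$ be the planted tree with root sign $\pm$ and $d=\lceil2\log t/\log\cosh K\rceil$ children, all of them leaves with positive couplings. Each of these two trees has probability

$$\pi=\exp(-O(\log t\,\log\log t)).$$

For a message from one of the leaves, (2) gives $\bar\sigma=\bar s\ge0$ and $\overline{\sigma s}\ge\theta$. So the leaf has conditional mean at least $\theta$ given that its parent is $+$. Using $g(-x)\le e^{-x}$, the root of $\tau^\pm$ has

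$$w(+,s)\le e^K(\cosh K-\theta\sinh K)^d=e^K(\cosh K)^{-d}\le e^Kt^{-2}.$$

Its message therefore satisfies $p(+|s)\ge1-C/t$ at all times in $[1,t]$.

**One step along a path.** Consider a path whose vertices have at most $d_0$ children. Redefining spins makes its couplings positive, and affects only initial conditions and the signs of fields. Describe a message on the path by $\xi(s)=h+\delta s$. We use the supremum norm over $s$ and time.

The four-state chain (2) at such a vertex has rates bounded below, so it forgets its initial state exponentially fast. Inputs given on $(-\infty,t]$ thus determine a unique output $\Psi(\xi,Y)$. Here $\xi$ is the input along the path, and $Y$ lists the conditional laws sent by the other children.

By Duhamel's formula and exponential forgetting, $\Psi$ and its first two derivatives are bounded by $C$. The same holds if the path input is also written as a conditional law.

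Let $Y_*$ denote paramagnetic side inputs, with $h_k=\delta_k=0$. We claim that

$$\Psi(h\mathbf 1,Y_*)=f(h)\mathbf 1,\qquad\|\Psi(\xi,Y_*)\|\le f(\|\xi\|),\tag{10}$$

where $\mathbf 1$ is the constant function. The first statement follows from (7) and detailed balance.

For the second, put $a=f(\|\xi\|)$. Monotonicity of the rates and (7) give $w(-,s)/w(+,s)\in[e^{2(Ks-a)},e^{2(Ks+a)}]$. Consider the convex set

$$\mathcal R=\Big\{p:\ e^{2(Ks-a)}\le\frac{p(+,s)}{p(-,s)}\le e^{2(Ks+a)}\text{ for }s=\pm,\quad|\bar s|\le\theta\tanh a\Big\}.$$

Flips of $\sigma$ keep $\bar s$ fixed and move each ratio towards $w(-,s)/w(+,s)$, so they preserve $\mathcal R$. For $p\in\mathcal R$,

$$\bar\sigma\le\tfrac{1+\bar s}2\tanh(a+K)+\tfrac{1-\bar s}2\tanh(a-K)\le\tanh a,$$

and likewise $\bar\sigma\ge-\tanh a$. Refreshing the leaf moves $p$ along a straight line towards $P(\sigma)\lambda(s|\sigma)$, with $P$ the current $\sigma$-marginal. That law lies in $\mathcal R$ because $|\bar\sigma|\le\tanh a$. So $\mathcal R$ is invariant, and (10) follows by forgetting the initial state.

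In particular, $R=D_\xi\Psi(0,Y_*)$ satisfies

$$\|R\|\le\theta,\qquad R\mathbf 1=\theta\mathbf 1.\tag{11}$$

**Propagation of a source.** Fix a path from a vertex $v$ of depth $n$ to the root. Condition on the signs of the ancestors of $v$ and on their numbers of children, all at most $d_0$. The side trees remain independent copies of $\tau$. Put $\tau^+$ or $\tau^-$ at $v$, labelled so that the source is frozen at $\pm$ after the redefinition of spins.

Before time $t-n^3$, replace the source by an exactly frozen spin and the side inputs by $Y_*$. Let $\xi_m^\pm$ be the resulting outputs $m$ levels above $v$. Allowing a time $n^2$ for forgetting at each level, this changes the root message at time $t$ by at most $C^ne^{-n^2/C}=o(\theta^n)$.

Call a level *bad* if one of its side inputs has $|h|+|\delta|>\eta$ somewhere in $[t-n^3,t]$. Levels are bad independently, each with probability at most $d_0\eta$. Put

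$$y_m=\xi_m^+-\xi_m^-,\qquad z_m=\max_\pm\|\xi_m^\pm\|.$$

We always have $z_m\le C$, and $\|y_m\|\le C\|y_{m-1}\|$ for $m\ge2$. At a good level $m\ge2$,

$$z_m\le\theta z_{m-1}+C\eta,\qquad y_m=(R_m+E_m)y_{m-1},\qquad\|E_m\|\le C(z_{m-1}+\eta),$$

where $R_m$ satisfies (11).

With $k$ bad levels, $\sum_mz_m\le C(k+1)$, and hence $\|y_n\|\le C^{k+1}\theta^n$. The cases $k\ge1$ contribute to $\mathbb E\|y_n\|$ at most

$$C\theta^n\sum_{k\ge1}(Cnd_0\eta)^k=o(\theta^n).$$

Now suppose no level is bad, which has probability $1-o(1)$. For fixed $m_0$, (7) and (10) give $y_{m_0}=2b\mathbf 1+o(1)$, where $b=f^{\circ(m_0-1)}(K)>0$. Moreover $\sum_{m>m_0}\|E_m\|\le C\theta^{m_0}+o(1)$. Expanding the product of the operators $R_m+E_m$ and using (11),

$$\|y_n-2b\theta^{n-m_0}\mathbf 1\|\le2b\theta^{n-m_0}\big(e^{C\theta^{m_0}}-1+o(1)\big).$$

Fix $m_0$ so that the bracket is less than $1/2$ for large $t$. Combining the cases, exchanging $\tau^+$ and $\tau^-$ changes the mean of $h_o(t)$ by at least $\theta^n/C$ in absolute value.

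**The variance bound.** Let $X$ equal $h_o(t)$ if $o$ has at most $d_0$ children, and zero otherwise. Then $|X|\le C$. Put $X_v^\pm=\mathbb E[X|\mathcal T_n,\tau_v=\tau^\pm]$. Bessel's inequality gives

$$C\ge\mathbb E\operatorname{Var}(X|\mathcal T_n)\ge\frac\pi2\,\mathbb E\sum_{|v|=n}(X_v^+-X_v^-)^2 .$$

Keep only the vertices whose ancestors all have at most $d_0$ children. Their expected number is $c_0^n$. For each of them, apply Jensen's inequality to average over the side trees, and use the propagation estimate. We obtain

$$C\ge\pi\,(c_0\theta^2)^n .$$

The right side diverges, because $n\ge\log^2t$ while $\log(1/\pi)=O(\log t\,\log\log t)$. This contradiction proves Proposition 2. ∎
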